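# An Approximation Scheme for Partitioning a Sequence into an Arbitrary Number of Clusters with a Restriction on Their Total Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $N$ points of $\mathbb R^q$ is to be split into one cluster centered at the origin and $L$ successive clusters centered at their means. The latter contain $M$ points in total, and the gaps between their indices lie in a prescribed range. The sum of squared distances to the centers is minimized. Kel'manov, Mikhailova, Khamidullin and Khandeev gave a 2-approximation algorithm for this problem, with a running time containing the factor $N^{L+1}$. For every $\varepsilon\in(0,1)$, we find a $(1+\varepsilon)$-approximate solution deterministically, using $2^{O(1/\varepsilon)}N(LM+q)\log^3N$ operations on real numbers. Both $L$ and $q$ are part of the input. For fixed $q$, the scheme is fully polynomial. For unbounded $q$, the order $1/\varepsilon$ of the exponent is optimal under the Gap Exponential Time Hypothesis.

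**Keywords:** Clustering · Sequence segmentation · Euclidean space · Minimum sum of squared distances · Approximation scheme · Dynamic programming

## 1 Introduction

This paper deals with the sequence partitioning problem studied by Kel'manov, Mikhailova, Khamidullin and Khandeev [1]. We aim to solve it with any prescribed relative error, in time polynomial in the number of clusters.

The problem arises when a noisy time series consists of several successive series of repeated pulses, and neither the pulses nor their positions are known. The algorithm of [1] has approximation factor 2 and is polynomial only for a fixed number of clusters. Its authors asked for polynomial-time approximation algorithms without this restriction.

We answer their question and improve both the accuracy and the running time in their main theorem. From [1] we keep the plan of generating candidate centers and choosing the indices by dynamic programming. The main new ingredient is that each candidate is attached to an interval of the sequence. For fixed accuracy, every index meets only polylogarithmically many candidates, however many clusters there are.

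## 2 Problem Formulation, Complexity, and Related Problems

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product. Logarithms are binary. An *interval* is a set of consecutive elements of $\mathcal N=\{1,\dots,N\}$. For points $y_1,\dots,y_N$ and a nonempty set $\mathcal C\subseteq\mathcal N$, put
$$\bar y(\mathcal C)=\frac1{|\mathcal C|}\sum_{n\in\mathcal C}y_n,\qquad V(\mathcal C)=\sum_{n\in\mathcal C}\|y_n-\bar y(\mathcal C)\|^2 .$$

*Problem 1* [1]. The input is a sequence $\mathcal Y=(y_1,\dots,y_N)$ in $\mathbb R^q$ and positive integers $T_{\min}\le T_{\max}\le N$, $L$ and $M$. Minimize
$$F(\mathcal M_1,\dots,\mathcal M_L)=\sum_{l=1}^LV(\mathcal M_l)+\sum_{n\in\mathcal N\setminus\mathcal M}\|y_n\|^2,\qquad \mathcal M=\bigcup_{l=1}^L\mathcal M_l, \tag{1}$$
over nonempty sets $\mathcal M_1,\dots,\mathcal M_L\subseteq\mathcal N$ such that

- (i) $|\mathcal M|=M$;
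- (ii) $\max\mathcal M_l<\min\mathcal M_{l+1}$ for $l<L$;
- (iii) consecutive elements of $\mathcal M$ differ by at least $T_{\min}$ and at most $T_{\max}$.

We denote the optimum by $F^*$. Feasible solutions exist exactly when $L\le M$ and $(M-1)T_{\min}<N$, which we assume. To exclude trivial cases, we also assume that $N\ge2$ and that some $y_n$ is nonzero. Running time counts arithmetic operations, comparisons and square roots of real numbers. Rational inputs are discussed in Remark 3.

For $M=N$, Problem 1 is the classical problem of piecewise constant least-squares segmentation. For $L=1$, it is a two-cluster problem, which is already strongly NP-hard [2].

To see what dependence on the accuracy can be expected, we use the Gap Exponential Time Hypothesis (Gap-ETH) [3, 4]. By the linear-size reduction of [5], it implies the following for some constants $\eta\in(0,1)$ and $\Delta$. Consider 3-CNF formulas with $p$ clauses and at most $\Delta$ occurrences of each variable. No $2^{o(p)}$-time algorithm distinguishes the satisfiable ones from those in which every assignment violates at least $\eta p$ clauses.

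The next statement follows by a standard type of reduction; compare the discussion of 2-means in [6]. It serves only as a benchmark for our algorithm.

**Proposition 1.** *Assume Gap-ETH, fix $L\ge1$, and let $q$ be part of the input. Then no algorithm finds $(1+\varepsilon)$-approximate solutions of Problem 1 in time $2^{o(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* Form a graph on the $n\le3p$ occurrences of literals in a formula. Join two occurrences if they share a clause or contradict each other. The degrees are at most $d=\Delta+2$, and the independence number is the largest number of simultaneously satisfiable clauses.

Assign a vector to each vertex as follows. Every edge has a coordinate, equal to $1$ at one end and $-1$ at the other. Every vertex $v$ has $d-\deg v$ private coordinates equal to $1$. All other entries are zero. Take $L=1$, $M=p$, $T_{\min}=1$ and $T_{\max}=N$. A set $\mathcal C$ of $p$ vertices spanning $e(\mathcal C)$ edges has
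$$F(\mathcal C)=dn-\frac1p\Big\|\sum_{v\in\mathcal C}y_v\Big\|^2=d(n-1)+\frac{2e(\mathcal C)}p .$$
In the satisfiable case, $F^*=d(n-1)$. In the other case, $e(\mathcal C)\ge\eta p$, because deleting one end of each spanned edge leaves an independent set. Then $F^*\ge d(n-1)+2\eta$. Accuracy $\varepsilon=\eta/(3dp)$ separates the two cases.

For $L>1$, append $L-1$ points of norm $2dn$ on distinct new coordinate axes. Take $M=p+L-1$, and let $T_{\max}$ be the new length. Unless each appended point forms one of the sets $\mathcal M_l$ by itself, the cost is at least $2d^2n^2\ge d(n-1)+2\eta$. Hence the same separation holds. $\square$

## 3 Known and Obtained Results

The main theorem of [1] gives a 2-approximate solution of Problem 1 in time
$$O\big(LN^{L+1}(M(T_{\max}-T_{\min}+1)+q)\big). \tag{2}$$
The algorithm runs a dynamic program for known centers, derived from [7], on each of the $N^L$ tuples of input points. For the variant without constraint (i), a 2-approximation that is polynomial for fixed $L$ appears in [8].

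More is known for $L=1$. There is a 2-approximation in $O(N^2(MN+q))$ time [9], a randomized algorithm [10], and, for fixed $q$, a fully polynomial scheme with time $O(MN^3\varepsilon^{-q/2})$ [11]. For $L=1$ without constraint (iii), a polynomial-time approximation scheme is given in [12].

General results on constrained $k$-means [13, 14, 15] also apply. They produce, by random sampling, a list of $2^{\tilde O(k/\varepsilon)}$ tuples of centers. Taking $k=L+1$ and running the dynamic program of [1] on each tuple gives a randomized scheme for Problem 1. Its running time is still exponential in $L$.

The case $M=N$ is solved exactly by Bellman's recursion [16] and has fast approximation schemes [17, 18]. There the cost of a segment is given by a formula. In Problem 1, computing the cost of one segment is NP-hard. Bellman's recursion can still be used to remove $L$ from the exponent, but a direct application has to approximate this hard problem on $\Theta(N^2)$ intervals.

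Our main result, Theorem 1, is a deterministic $(1+\varepsilon)$-approximation algorithm for arbitrary $L$ and $q$ with running time
$$O\big((K+\log N)\,N(LM+q)\log N\log(2L)\big),\qquad K=\min\{2^{c/\varepsilon},(c/\varepsilon)^{q/2}\}, \tag{3}$$
where $c$ is an absolute constant. The expression in (2) is at least $N^L\cdot N(LM+q)$. Thus, for fixed $\varepsilon$, the factor $N^L$ becomes $O(\log^3N)$, while the guarantee improves from $2$ to $1+\varepsilon$.

Several tools are borrowed. Cutting a sequence into blocks of bounded cost is familiar from segmentation [17, 19]. Lemma 2 is Maurey's lemma [20]. Lemma 5 combines repeated halving in the manner of Matoušek [21], a greedy choice of signs as in Karnin and Liberty [22], and the barrier method of Batson, Spielman and Srivastava [23]. Candidate lists that do not depend on the constraints come from [13, 14], and grids of candidates are used in [11].

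## 4 Fundamentals of the Algorithm

We first locate intervals that can contain a cluster. We then construct candidate centers for each interval and solve an auxiliary problem that chooses among them. Two known facts are needed.

**Lemma 1.** *For every nonempty $\mathcal C\subseteq\mathcal N$ and $x\in\mathbb R^q$,*
$$\sum_{n\in\mathcal C}\|y_n-x\|^2=V(\mathcal C)+|\mathcal C|\,\|x-\bar y(\mathcal C)\|^2 .$$

This follows by expanding the squares.

**Lemma 2.** *Let $u$ lie in the convex hull of a finite set $\mathcal D$ of vectors of norm at most $\beta$. For every integer $k\ge1$, some average of $k$ elements of $\mathcal D$, with repetitions allowed, is within $\beta/\sqrt k$ of $u$.*

Indeed, draw $k$ elements independently from a distribution on $\mathcal D$ with mean $u$. The expected squared distance from their average to $u$ is at most $\beta^2/k$.

For an interval $\mathcal I$, define
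$$\psi(\mathcal I,x)=\sum_{n\in\mathcal I}\min\{\|y_n\|^2,\|y_n-x\|^2\},\qquad \varphi(\mathcal I)=\min_x\psi(\mathcal I,x).$$
By Lemma 1, the minimum is attained at the origin or at the centroid of a subset. The function $\varphi$ is nondecreasing under inclusion and vanishes on singletons.

**Lemma 3.** *A point $z(\mathcal I)$ with $\psi(\mathcal I,z(\mathcal I))\le49\varphi(\mathcal I)$ can be found in $O(|\mathcal I|q)$ time.*

*Proof.* Give index $n$ the weight $w_n=\|y_n\|^2$, and let $E=\sum_{n\in\mathcal I}w_n$. Let $z$ be the coordinatewise weighted median of the points $y_n$, $n\in\mathcal I$, found by linear-time selection. Return the better of $0$ and $z$. Since $\psi(\mathcal I,0)=E$, we may suppose that $E>16\varphi(\mathcal I)$.

Let $x$ minimize $\psi(\mathcal I,\cdot)$, and put
$$\mathcal P=\{n\in\mathcal I:\|y_n-x\|\le\|y_n\|/2\}.$$
Write $\varphi(\mathcal I)=\varphi_1+\varphi_2$, where $\varphi_1=\sum_{n\in\mathcal P}\|y_n-x\|^2$ is the contribution of $\mathcal P$. Every other index contributes at least $w_n/4$. Hence $\mathcal I\setminus\mathcal P$ has weight at most $4\varphi_2<E/4$. For $n\in\mathcal P$, we have $\|y_n\|\le2\|x\|$ and $\|x\|\le\frac32\|y_n\|$. The latter inequality gives $|\mathcal P|\,\|x\|^2\le9E/4$.

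Fix a coordinate $j$. By the median property, the indices with $|y_n^j-x^j|\ge|z^j-x^j|$ have weight at least $E/2$. Those among them that lie in $\mathcal P$ have weight at least $E/4$. Summing over $j$, we obtain
$$\frac E4\|z-x\|^2\le\sum_{n\in\mathcal P}w_n\|y_n-x\|^2\le4\|x\|^2\varphi_1 .$$
Therefore $|\mathcal P|\,\|z-x\|^2\le36\varphi_1$. Minkowski's inequality now gives $\sum_{n\in\mathcal P}\|y_n-z\|^2\le49\varphi_1$, so $\psi(\mathcal I,z)\le49\varphi_1+4\varphi_2$. $\square$

**Lemma 4.** *Given $\tau>0$, one can construct in $O(Nq\log N)$ time a family of intervals, called $\tau$-windows, with the following properties.*

1. *Each index belongs to at most two windows.*
2. *Each interval $\mathcal I$ with $\varphi(\mathcal I)\le\tau$ is contained in a window.*
3. *Each window $\mathcal W$ comes with a set $\mathcal Z$ of at most three points such that $\sum_{n\in\mathcal W}\min_{z\in\mathcal Z}\|y_n-z\|^2\le100\tau$.*

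*Proof.* Call $\mathcal I$ *light* if $\psi(\mathcal I,z(\mathcal I))\le49\tau$, and *heavy* otherwise. By Lemma 3, singletons are light, and every heavy interval has $\varphi>\tau$.

Cut $\mathcal N$ into blocks from left to right. If $a$ is the first unused index, the next block is a light interval $[a,b]$ such that $b=N$ or $[a,b+1]$ is heavy. To find it, test the intervals of lengths $1,2,4,\dots$ starting at $a$, truncated at $N$. Stop when $[a,N]$ is found light or a heavy interval appears. In the second case, bisect between the last light right end and the heavy one, always keeping one end of each kind. This does not require lightness to be monotone.

Each block takes $O(\log N)$ tests, on intervals at most twice as long as the block. The total time is therefore $O(Nq\log N)$.

Let $\mathcal B_1,\dots,\mathcal B_p$ be the blocks. The windows are $\mathcal B_i\cup\mathcal B_{i+1}$ for $1\le i\le p$, with $\mathcal Z=\{0,z(\mathcal B_i),z(\mathcal B_{i+1})\}$. Here $\mathcal B_{p+1}=\emptyset$ and $z(\emptyset)=0$. Properties 1 and 3 are immediate. Suppose that $\mathcal I$ starts in $\mathcal B_i$ and leaves the $i$th window. Then it contains $\mathcal B_{i+1}$ together with the next index. This is a heavy interval, so $\varphi(\mathcal I)>\tau$. $\square$

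The next lemma will be applied to the deviations of the points of a window from $\mathcal Z$. We write $A\preceq B$ if $B-A$ is positive semidefinite, $I$ for the identity matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

**Lemma 5.** *Let $r_1,\dots,r_w\in\mathbb R^q$ satisfy $\sum_n\|r_n\|^2\le\rho$, where $\rho>0$, and let $k\ge1$ be an integer. In $O(wq\,k^{O(1)})$ time, one can find vectors $a_1,\dots,a_k$ of norm at most $1$ such that*
$$\sum_{n=1}^wr_nr_n^{\top}\preceq\frac{16\rho}k\Big(I+\sum_{i=1}^ka_ia_i^{\top}\Big). \tag{4}$$

*Proof.* For a list $\mathcal U$ of vectors, let $H(\mathcal U)$ be the average of $uu^\top$ over $u\in\mathcal U$.

*Equalizing the weights.* Replace each nonzero $r_n$ by $\lceil w\|r_n\|^2/\rho\rceil$ copies of $r_n/\|r_n\|$. There are at most $2w$ copies in total. Add zero vectors to obtain a list $\mathcal U_0$ whose length $s$ is a power of two with $2w\le s<4w$. Then
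$$\sum_nr_nr_n^\top\preceq4\rho H(\mathcal U_0). \tag{5}$$

*Halving.* Let $d$ be the power of two with $81k^2\le d<162k^2$. For $t=0,1,\dots$, as long as the current length $s_t=s2^{-t}$ exceeds $d$, split the list into groups of size $d_t=\min\{s_t,d2^{\lceil t/2\rceil}\}$.

Arrange each group in pairs $(u_i,u_i')$, and put $D_i=u_iu_i^\top-u_i'u_i'^\top$. Then $\|D_i\|_{\mathrm F}^2\le2$. Choose signs $\sigma_i$ in turn so that $\sigma_iD_i$ has a nonpositive Frobenius product with $\sum_{j<i}\sigma_jD_j$. This ensures $\|\sum_i\sigma_iD_i\|_{\mathrm F}^2\le d_t$. Keep $u_i$ if $\sigma_i=1$, and keep $u_i'$ otherwise.

The matrix $H$ of the group changes by $d_t^{-1}\sum_i\sigma_iD_i$. Hence the matrix of the whole list changes by at most $d_t^{-1/2}$ in Frobenius norm. The total change over all rounds is at most
$$\sum_t\big(s_t^{-1/2}+d^{-1/2}2^{-t/4}\big)\le d^{-1/2}\Big(\sum_{i\ge1}2^{-i/2}+\sum_{t\ge0}2^{-t/4}\Big)\le\frac9{\sqrt d}\le\frac1k .$$
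The final list $\mathcal U$ has at most $d$ elements, and $H=H(\mathcal U)$ satisfies
$$H(\mathcal U_0)\preceq H+I/k. \tag{6}$$
The Frobenius product of $uu^\top$ and $vv^\top$ equals $\langle u,v\rangle^2$. So round $t$ costs $O(s_td_tq)=O(sdq2^{-t/2})$, and all rounds together cost $O(wk^2q)$.

*Selecting $k$ vectors.* For a positive definite matrix $A$, put $\Phi(A)=\operatorname{tr}(HA^{-1})$. We claim that if $\Phi(A)\le1$, then $B=A-H/3$ is positive definite and $\Phi(B+aa^\top)\le\Phi(A)$ for some $a\in\mathcal U$.

The positive semidefinite matrix $A^{-1/2}HA^{-1/2}$ has trace at most $1$, so $H\preceq A$. Thus $\frac23A\preceq B\preceq A$ and $A^{-1}\preceq B^{-1}\preceq\frac32A^{-1}$. With $\theta=\operatorname{tr}(HB^{-1}HB^{-1})\ge0$, we get
$$\Phi(B)-\Phi(A)=\tfrac13\operatorname{tr}(HB^{-1}HA^{-1})\le\theta/3 .$$
By the Sherman–Morrison formula,
$$\Phi(B)-\Phi(B+aa^\top)=\frac{a^\top B^{-1}HB^{-1}a}{1+a^\top B^{-1}a}.$$
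Over $a\in\mathcal U$, the numerator averages to $\theta$, and the denominator averages to $1+\Phi(B)\le5/2$. For some $a$, the ratio is therefore at least $2\theta/5\ge\theta/3$. This proves the claim.

Start from $A=I$, for which $\Phi(A)=\operatorname{tr}H\le1$, and apply the claim $k$ times. The resulting matrix $I+\sum_ia_ia_i^\top-kH/3$ is positive definite. Hence $H\preceq\frac3k(I+\sum_ia_ia_i^\top)$, which gives (4) by (5) and (6). The selection can be carried out in an orthonormal basis of the span of $\mathcal U$, so it takes $O(qk^{O(1)})$ time. $\square$

Put $K(\delta)=\min\{2^{c_0/\delta},(c_0/\delta)^{q/2}\}$, where $c_0$ is a sufficiently large absolute constant.

**Lemma 6.** *Let $\mathcal W$ be a $\tau$-window and let $\delta\in(0,1)$. In $O(K(\delta)q(|\mathcal W|+\log N))$ time, one can construct a set $\mathcal X$ of $O(K(\delta)\log N)$ points with the following property. For every nonempty $\mathcal C\subseteq\mathcal W$ with $V(\mathcal C)\le\tau$, some $x\in\mathcal X$ satisfies*
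$$|\mathcal C|\,\|x-\bar y(\mathcal C)\|^2\le\delta\tau .$$

*Proof.* For $n\in\mathcal W$, let $z_n$ be a point of $\mathcal Z$ nearest to $y_n$, and put $r_n=y_n-z_n$. Then $\sum_{n\in\mathcal W}\|r_n\|^2\le100\tau$.

Fix $\mathcal C$, and write $m=|\mathcal C|$ and $\bar y=\bar y(\mathcal C)$. Let $z$ be a point of $\mathcal Z$ nearest to $\bar y$. Let $\mu$ be the power of two with $\mu\le m<2\mu$, and put $h=\sqrt{\tau/\mu}$. There are $O(\log N)$ possible pairs $(z,\mu)$. We generate candidates for each pair and let $\mathcal X$ be their union. Since $mh^2<2\tau$, it suffices that the correct pair yields a point $x$ with
$$\|x-\bar y\|^2\le\delta h^2/2. \tag{7}$$

By Minkowski's inequality, $\sum_{n\in\mathcal C}\|z_n-\bar y\|^2\le(10\sqrt\tau+\sqrt\tau)^2=121\tau$. By the choice of $z$, we have $\|z-\bar y\|\le\|z_n-\bar y\|$, and so $\|z_n-z\|\le2\|z_n-\bar y\|$. Using the Cauchy–Schwarz inequality, we conclude that
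$$\|z-\bar y\|\le11h,\qquad \frac1m\sum_{n\in\mathcal C}\|z_n-z\|\le22h. \tag{8}$$
We give one construction for each term in $K(\delta)$ and use the one with the smaller bound.

*First construction.* Apply Lemma 5 to the vectors $r_n$, $n\in\mathcal W$, with $\rho=100\tau$ and $k=\lceil2\cdot102^2/\delta\rceil$. This is done once for the window. Let $\mathcal D$ consist of $0$, the vectors $\pm62h\,a_i$, and the vectors $62h(z'-z)/\|z'-z\|$ for $z'\in\mathcal Z\setminus\{z\}$. The candidates are the sums of $z$ and an average of $k$ elements of $\mathcal D$. As $|\mathcal D|\le2k+3$, there are at most $\binom{3k+2}k\le2^{3k+2}$ of them, each computed in $O(kq)$ time.

To prove (7), put $\bar r=\frac1m\sum_{n\in\mathcal C}r_n$, $Q=I+\sum_ia_ia_i^\top$ and $v=Q^{-1}\bar r$. By (4),
$$(v^\top Qv)^2=\langle\bar r,v\rangle^2\le\frac1m\sum_{n\in\mathcal C}\langle r_n,v\rangle^2\le\frac{1600h^2}k\,v^\top Qv .$$
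Thus $\|v\|^2+\sum_i\langle a_i,v\rangle^2=v^\top Qv\le1600h^2/k$. It follows that
$$\|v\|\le40h/\sqrt k,\qquad \sum_i|\langle a_i,v\rangle|\le40h. \tag{9}$$
Since $\bar r=Qv=v+\sum_i\langle a_i,v\rangle a_i$, we have
$$\bar y-z-v=\frac1m\sum_{n\in\mathcal C}(z_n-z)+\sum_i\langle a_i,v\rangle a_i .$$
By (8) and (9), this vector lies in the convex hull of $\mathcal D$. Lemma 2 and (9) give a candidate $x$ with $\|x-\bar y\|\le(62+40)h/\sqrt k$. This implies (7).

*Second construction.* The candidates are the points $z+h\sqrt{2\delta/q}\;t$ with $t\in\mathbb Z^q$ and $\|t\|_1\le R=\lfloor9q/\sqrt\delta\rfloor$. The point of the infinite grid nearest to $\bar y$ satisfies (7). By (8), it has $\|t\|_1\le11q/\sqrt{2\delta}+q/2\le9q/\sqrt\delta$, so it is a candidate. The number of candidates is at most
$$2^q\binom{R+q}q\le\Big(\frac{2e(R+q)}q\Big)^q\le\Big(\frac{55}{\sqrt\delta}\Big)^q,$$
and they can be enumerated in $O(q)$ time each. $\square$

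We now turn to the auxiliary problem. A *label* is a pair $\lambda=(\mathcal W_\lambda,x_\lambda)$ consisting of an interval and a point.

*Problem 2.* The input is an instance of Problem 1 and a finite set $\Lambda$ of labels containing $(\mathcal N,0)$. Find sets $\mathcal M_1,\dots,\mathcal M_L$ feasible for Problem 1, and labels $\lambda_1,\dots,\lambda_L\in\Lambda$ with $\mathcal M_l\subseteq\mathcal W_{\lambda_l}$, minimizing
$$S=\sum_{l=1}^L\sum_{n\in\mathcal M_l}\|y_n-x_{\lambda_l}\|^2+\sum_{n\in\mathcal N\setminus\mathcal M}\|y_n\|^2 .$$

Labels may repeat, so the label $(\mathcal N,0)$ guarantees feasibility. The recursion below extends that of [1, 7] by including the current label in the state.

**Lemma 7.** *Problem 2 can be solved exactly in $O\big((LM+q)\sum_{\lambda\in\Lambda}|\mathcal W_\lambda|\big)$ time.*

*Proof.* For $n\in\mathcal W_\lambda$, put $g_\lambda(n)=2\langle y_n,x_\lambda\rangle-\|x_\lambda\|^2$. Computing these values takes $O(q\sum_\lambda|\mathcal W_\lambda|)$ time. We have
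$$S=\sum_{n\in\mathcal N}\|y_n\|^2-\sum_{l=1}^L\sum_{n\in\mathcal M_l}g_{\lambda_l}(n),$$
so the double sum is to be maximized.

Consider partial solutions with $l$ nonempty labeled clusters and $m$ indices that satisfy (ii), (iii) and the containment conditions. Let $G^\lambda_{l,m}(n)$ be the largest double sum among those with last index $n$ and last label $\lambda$. Let $G_{l,m}(n)$ be its maximum over the labels with $n\in\mathcal W_\lambda$. Empty maxima and all values $G_{0,m}(n)$ equal $-\infty$.

Then $G^\lambda_{1,1}(n)=g_\lambda(n)$, and $G^\lambda_{l,1}(n)=-\infty$ for $l>1$. For $m\ge2$, put $\gamma(n)=[n-T_{\max},n-T_{\min}]\cap\mathcal N$. Then
$$G^\lambda_{l,m}(n)=g_\lambda(n)+\max\Big\{\max_{j\in\gamma(n)\cap\mathcal W_\lambda}G^\lambda_{l,m-1}(j),\ \max_{j\in\gamma(n)}G_{l-1,m-1}(j)\Big\}, \tag{10}$$
because $n$ either continues the cluster of the preceding index $j$ or opens a new one. The optimal double sum is $\max_nG_{L,M}(n)$, and backtracking recovers a solution.

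Both ends of the range $\gamma(n)$ move to the right as $n$ grows. The maxima of an array over such ranges are found in linear time by keeping a queue of the current entries that exceed all later current entries. Each entry enters and leaves the queue at most once.

For fixed $(l,m)$, the first inner maximum in (10) thus costs $O(|\mathcal W_\lambda|)$ per label. The second does not depend on $\lambda$ and is computed once, in $O(N)$ time. Since $N\le\sum_\lambda|\mathcal W_\lambda|$, the bound follows. $\square$

*Remark 1.* Take the labels $(\mathcal N,0)$ and $(\mathcal N,y_n)$, $n\in\mathcal N$. Every cluster $\mathcal C$ contains an index $n$ with $|\mathcal C|\,\|y_n-\bar y(\mathcal C)\|^2\le V(\mathcal C)$. Hence Lemmas 1 and 7 alone give the factor 2 of [1] in $O(N^2(LM+q))$ time, for arbitrary $L$.

Finally, we need to estimate $F^*$ in a number of steps that does not depend on the magnitudes of the coordinates.

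**Lemma 8.** *In $O(Nq+N\log^2N)$ time, one can compute positive numbers $U_1<\dots<U_p$, with $1\le p=O(N\log N)$, that have the following property. For every feasible solution of value $F>0$, some $U_i$ lies in $[F,2F]$.*

*Proof.* Pair each index $n$ with the nearest index on its left whose point has norm at least $\|y_n\|$, if there is one. Do the same on its right. Once the norms are known, two passes with a stack find these at most $2N$ pairs in $O(N)$ time.

Let $\Xi$ consist of the positive numbers among all $\|y_n\|^2$ and all $\|y_n-y_{n'}\|^2$ for these pairs. The required list is the sorted set of numbers $2^i\xi$ with $\xi\in\Xi$ and integer $i$, $-3\le i\le\lceil\log(4N^3)\rceil$.

Fix a solution of value $F>0$. Let $D$ be the largest of the norms $\|y_n\|$ with $n\notin\mathcal M$ and the distances $\|y_n-y_{n'}\|$ for consecutive indices $n<n'$ of one set $\mathcal M_l$. Two points of one cluster at distance $D$ contribute at least $D^2/2$ to $F$. Also, the points of each $\mathcal M_l$ have diameter at most $ND$. Hence
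$$D^2/2\le F\le N^3D^2 .$$

We show that some $\xi\in\Xi$ lies in $[D^2/4,4D^2]$. This is clear if $D$ is one of the norms. Otherwise $D=\|y_n-y_{n'}\|$. By (ii), the indices strictly between $n$ and $n'$ lie outside $\mathcal M$, so their points have norm at most $D$. If both $\|y_n\|$ and $\|y_{n'}\|$ exceed $D$, then $n$ and $n'$ form one of our pairs, and $D^2\in\Xi$. If not, the larger of these two norms lies in $[D/2,2D]$, and we take its square.

Thus $\xi/8\le F\le4N^3\xi$. The least listed number $2^i\xi$ that is at least $F$ is then at most $2F$. $\square$

## 5 Approximation Algorithm

Suppose first that an upper estimate $U$ of $F^*$ is available. The optimal clusters may have very different costs, so we construct windows at several scales between about $U/L$ and $U$. One call to the dynamic program then chooses the scale, the window and the center of every cluster.

*Algorithm $\mathcal A_1(U,\delta)$.*

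*Input:* an instance of Problem 1, and numbers $U>0$ and $\delta\in(0,1)$.

**Step 1.** For $j=0,\dots,\lceil\log L\rceil$, put $\tau_j=2^{-j}U$ and construct the $\tau_j$-windows by Lemma 4.

**Step 2.** For each $j$ and each $\tau_j$-window $\mathcal W$, construct the set $\mathcal X$ of Lemma 6 and form the labels $(\mathcal W,x)$, $x\in\mathcal X$. Let $\Lambda$ consist of all these labels and $(\mathcal N,0)$.

**Step 3.** Solve Problem 2 by Lemma 7.

*Output:* the sets $\mathcal M_1,\dots,\mathcal M_L$ found at Step 3.

**Lemma 9.** *Algorithm $\mathcal A_1$ returns a feasible solution in $O(K(\delta)N(LM+q)\log N\log(2L))$ time. If $U\ge F^*$, the value of this solution is at most $F^*+3\delta U$.*

*Proof.* There are $O(\log(2L))$ scales, and at each scale the windows have total length at most $2N$. Hence Steps 1 and 2 take $O(K(\delta)Nq\log N\log(2L))$ time, and
$$\sum_{\lambda\in\Lambda}|\mathcal W_\lambda|=O(K(\delta)N\log N\log(2L)).$$
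Lemma 7 now gives feasibility and the time bound.

Let $U\ge F^*$, and let $\mathcal M_1^*,\dots,\mathcal M_L^*$ be optimal. Put
$$\mathcal I_l=[\min\mathcal M_l^*,\max\mathcal M_l^*],\qquad f_l=V(\mathcal M_l^*)+\sum_{n\in\mathcal I_l\setminus\mathcal M_l^*}\|y_n\|^2 .$$
By (ii), the intervals $\mathcal I_l$ are disjoint, so $\sum_lf_l\le F^*\le U$.

Let $\tau(l)$ be the least scale $\tau_j$ with $\tau_j\ge f_l$. If it is the last scale, then $\tau(l)\le U/L$. Otherwise $\tau(l)<2f_l$. Therefore
$$\sum_{l=1}^L\tau(l)\le U+2\sum_{l=1}^Lf_l\le3U. \tag{11}$$

We have $\varphi(\mathcal I_l)\le\psi(\mathcal I_l,\bar y(\mathcal M_l^*))\le f_l\le\tau(l)$. By Lemma 4, some $\tau(l)$-window contains $\mathcal I_l$. Since also $V(\mathcal M_l^*)\le\tau(l)$, Lemma 6 gives a label $\lambda_l\in\Lambda$ with
$$\mathcal M_l^*\subseteq\mathcal W_{\lambda_l},\qquad |\mathcal M_l^*|\,\|x_{\lambda_l}-\bar y(\mathcal M_l^*)\|^2\le\delta\tau(l).$$
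The optimal sets with these labels are feasible for Problem 2. By Lemma 1 and (11), they have $S\le F^*+3\delta U$. Step 3 minimizes $S$, and its output satisfies $F\le S$ by Lemma 1. $\square$

The full algorithm finds $U$ by coarse runs of $\mathcal A_1$ and then makes one accurate run.

*Algorithm $\mathcal A$.*

*Input:* an instance of Problem 1 and a number $\varepsilon\in(0,1)$.

**Step 1.** Compute $U_1<\dots<U_p$ by Lemma 8. Put $a=0$ and $b=p$.

**Step 2.** While $b-a>1$, put $i=\lfloor(a+b)/2\rfloor$ and run $\mathcal A_1(U_i,1/3)$. If the returned solution has value at most $2U_i$, put $b=i$. Otherwise put $a=i$.

**Step 3.** Run $\mathcal A_1(2U_b,\varepsilon/12)$.

*Output:* the solution found at Step 3.

**Theorem 1.** *There is an absolute constant $c$ such that, for every feasible instance of Problem 1 and every $\varepsilon\in(0,1)$, the deterministic Algorithm $\mathcal A$ finds a $(1+\varepsilon)$-approximate solution using*
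$$O\big((K+\log N)\,N(LM+q)\log N\log(2L)\big)$$
*operations on real numbers, where $K=\min\{2^{c/\varepsilon},(c/\varepsilon)^{q/2}\}$.*

*Proof.* Let $i^*$ be the least index with $U_{i^*}\ge F^*$. It exists by Lemma 8. For $i\ge i^*$, Lemma 9 shows that $\mathcal A_1(U_i,1/3)$ returns a value of at most $F^*+U_i\le2U_i$. Hence $a<i^*$ throughout Step 2, and at its end $b=a+1\le i^*$.

The inequality $F^*\le2U_b$ holds initially. It is preserved, because $b$ is set to $i$ only when a feasible solution of value at most $2U_i$ has been found. So Lemma 9 applies at Step 3, and the output value $F^A$ satisfies
$$F^A\le F^*+\frac\varepsilon2U_b\le F^*+\frac\varepsilon2U_{i^*}.$$

If $F^*>0$, then $U_{i^*}\le2F^*$ by Lemma 8, and $F^A\le(1+\varepsilon)F^*$. If $F^*=0$, then $i^*=1$ and $F^A<U_1/2$. By Lemma 8, every positive value of a feasible solution is at least $U_1/2$, so $F^A=0$.

Step 1 takes $O(Nq+N\log^2N)$ time. Step 2 makes $O(\log N)$ calls to $\mathcal A_1$ with $K(1/3)\le2^{3c_0}=O(1)$, and evaluates each result in $O(Nq)$ time. Step 3 makes one call with $K(\varepsilon/12)=K$, where $c=12c_0$. The total follows from Lemma 9. $\square$

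**Corollary 1.** *For fixed $q$ and arbitrary $L$, Algorithm $\mathcal A$ is a fully polynomial approximation scheme with running time $O((\varepsilon^{-q/2}+\log N)\,LMN\log N\log(2L))$.*

*Remark 2.* The accuracy analysis uses only constraint (ii), so other cardinality conditions affect only the recursion (10).

If (i) is dropped, as in [8], omit the index $m$, replace the second inner maximum by $0$ when $l=1$, and process $n$ in increasing order. Theorem 1 then holds with $L$ in place of $LM$.

If every $|\mathcal M_l|$ is prescribed, then $m$ determines both $l$ and the applicable alternative in (10). The theorem then holds with $M$ in place of $LM$.

*Remark 3.* For rational input, square roots can be avoided. The choices in Lemma 5 depend only on the rational matrices $r_nr_n^\top/\|r_n\|^2$. In Lemma 6, each nonzero element of $\mathcal D$ can be replaced by a rational vector in the same direction, longer by a factor between $1$ and $2$. This only enlarges the convex hull. The grid step can be replaced by a rational number smaller by a factor between $1$ and $2$. After $k$ and $R$ are increased by constant factors, the proofs are unchanged. All numbers then have length polynomial in the input length and $1/\varepsilon$. So the scheme is also polynomial in the bit model for fixed $\varepsilon$, and fully polynomial there for fixed $q$.

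## 6 Conclusion

Problem 1 admits a deterministic approximation scheme when both the number of clusters and the dimension are part of the input, and all constraints are met exactly. For each fixed $\varepsilon$, the time bound is asymptotically smaller than that of the 2-approximation algorithm of [1] for every $L\ge1$. In fixed dimension, the scheme is fully polynomial. In unbounded dimension, the factor $2^{O(1/\varepsilon)}$ cannot be replaced by $2^{o(1/\varepsilon)}$ unless Gap-ETH fails.

The constant $c$ given by our proof is very large, so the scheme is of theoretical interest. The algorithm of Remark 1 has no such constant.

It remains open whether the product $LM$ can be removed from the running time for arbitrary $L$. In our algorithm it arises only in the dynamic program.
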